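\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{problem}{Problem $\mathbf{(P)}$}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lall}{\mathcal{L}_{\mathrm{all}}}
\newcommand{\Ltr}{\mathcal{L}_{\mathrm{tr}}}
\newcommand{\Laut}{\mathcal{L}_{\mathrm{aut}}}

\title[The horizon of the DuBois--Reymond condition]{Variational problems
of Herglotz type with time delay: the sharp horizon of the DuBois--Reymond
condition for generic Lagrangians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The DuBois--Reymond condition and Noether's first theorem for Herglotz
problems with time delay were proved in [Discrete Contin. Dyn. Syst. 35
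(2015), 4593--4610] under an extra hypothesis on the extremal. We show that
this hypothesis is equivalent to the DuBois--Reymond condition, and we find
for how long it can hold. Let the trajectories lie in $\R^n$ and let
$\tau>0$ be the delay. For a generic smooth time-dependent Lagrangian, along
every Lipschitz extremal, the DuBois--Reymond identity holds on a set of
times of measure at most $n\tau$. For a generic autonomous Lagrangian, no
$C^2$ extremal satisfies it throughout a horizon longer than $n\tau$. The
value $n\tau$ is attained on a nonempty open set of Lagrangians of either
kind. For horizons strictly between $\tau$ and $n\tau$, there is an open set
of Lagrangians for which the identity holds along an infinite-dimensional
family of weak local minimizers with varying boundary data.
\end{abstract}

\maketitle

\section{Introduction}

Along a smooth extremal of a classical variational problem, the balance of
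energy follows from the Euler--Lagrange equation. This balance is known as
the DuBois--Reymond condition. For autonomous Lagrangians it is the
conservation law that Noether's first theorem attaches to time translations.
The situation is the same for the principle of Herglotz \cite{Herglotz},
which allows for dissipation by defining the action through an equation
$\dot z=L(t,x,\dot x,z)$. Georgieva and Guenther \cite{GG} showed that the
classical conservation laws then survive after multiplication by an
integrating factor.

Variational problems with time delay go back to El'sgol'c \cite{Elsgolc}. A
DuBois--Reymond condition and a Noether theorem for them were proposed by
Frederico and Torres \cite{FT}. Santos, Martins and Torres \cite{SMT}
combined the two settings in the following problem, which they present for
$n=1$ while noting that their results extend to every $n$. We always assume
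that $0<\tau<b-a$ and that $L=L(t,x,v,y,w,z)$ is of class $C^\infty$.

\begin{problem}
Given $\delta\in C^2([a-\tau,a],\R^n)$, $\beta\in\R^n$ and $\gamma\in\R$,
extremize $z(b)$ over all $x\in C^2([a-\tau,b],\R^n)$ with $x=\delta$ on
$[a-\tau,a]$ and $x(b)=\beta$, where $z(a)=\gamma$ and
\begin{equation}
\label{eq:z}
\dot z(t)=L\bigl(t,x(t),\dot x(t),x(t-\tau),\dot x(t-\tau),z(t)\bigr),
\quad t\in[a,b].
\end{equation}
\end{problem}

The DuBois--Reymond condition and the Noether theorem of \cite{SMT} concern
only those extremals along which
\begin{equation}
\label{H}
\tag{H}
L_y\cdot\dot x(t-\tau)+L_w\cdot\ddot x(t-\tau)=0,\quad t\in[a,b].
\end{equation}
It is pointed out in \cite{SMT} that the proof in \cite{FT} needs this
hypothesis too. The hypothesis reappears in the isoperimetric theory
\cite{FLBP}, while the nonsmooth Noether theorem of \cite{FOT} assumes the
DuBois--Reymond condition itself. In \cite{SMT2} the results of \cite{SMT}
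are stated without \eqref{H}; Section~\ref{sec:ex} contains a counterexample
to those statements. The work closest to ours is that of Dorodnitsyn, Kozlov
and Meleshko \cite{DKM,DKM2} on scalar Lagrangians independent of $z$. They
showed that the delayed Euler--Lagrange and DuBois--Reymond equations are
not equivalent, and remarked that together they form an overdetermined
system. To our knowledge, the question of when this system has solutions has
been studied only in examples.

Our purpose is to answer that question for generic Lagrangians. The answer
depends on the dimension, and the critical length is $n\tau$.
\begin{enumerate}
\item For a generic time-dependent Lagrangian, every Lipschitz extremal
violates the DuBois--Reymond identity during a total time of at least
$b-a-n\tau$, whatever its boundary data (Theorem~\ref{thm:lower}).
\item For a generic autonomous Lagrangian, no $C^2$ extremal satisfies the
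DuBois--Reymond condition if $b-a>n\tau$ (Theorem~\ref{thm:aut}).
\item Both statements are sharp on a nonempty open set of Lagrangians
(Theorem~\ref{thm:sharp}). If $\tau<b-a<n\tau$, then for another open set
the condition holds along an infinite-dimensional family of weak local
minimizers, with varying boundary data (Theorem~\ref{thm:min}).
\end{enumerate}
In the scalar case the inequality $b-a>n\tau$ is a standing assumption. So
for a generic scalar Lagrangian no extremal satisfies \eqref{H}, and no
weaker hypothesis can take its place, since the DuBois--Reymond condition
itself fails along every $C^2$ extremal.

The number $n\tau$ comes from a count. The initial function provides $n$
arbitrary scalar functions on an interval of length $\tau$, and the
DuBois--Reymond condition imposes one scalar equation on each delay
interval. The count has to be justified for extremals that are not smooth,
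that stop, or that repeat themselves. In the opposite direction, solutions
have to be matched across the ends of the delay intervals. We use Guinn's
reduction to a system without delay \cite{Guinn} and the jet transversality
method of Thom. Related uses of that method are the theorem of Gauthier and
Kupka on systems with more outputs than inputs \cite{GK} and the generic
form of Saari's conjecture \cite{SS}. Differentiation along sets of positive
measure is used in a similar spirit for singular controls in \cite{CJT}.

Section~\ref{sec:review} recalls the results of \cite{SMT} and shows that
\eqref{H} is necessary for the DuBois--Reymond condition.
Section~\ref{sec:main} contains the four theorems, and
Section~\ref{sec:ex} gives two explicit examples.

\section{Review of the DuBois--Reymond condition and Noether's first theorem
with time delay}
\label{sec:review}

Subscripts denote partial derivatives of $L$. Along a trajectory we write
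$L(t)$, $L_x(t)$, and so on, for the values at
$$
[x,z]_\tau(t):=\bigl(t,x(t),\dot x(t),x(t-\tau),\dot x(t-\tau),z(t)\bigr).
$$
Formulas that contain $t+\tau$ are read separately on $[a,b-\tau]$ and on
$[b-\tau,b]$. On the second interval the terms evaluated at $t+\tau$ are
omitted. With this convention, put
\begin{gather*}
\lambda(t):=e^{-\int_a^tL_z(s)\,ds},\qquad
p(t):=\lambda(t)L_v(t)+\lambda(t+\tau)L_w(t+\tau),\\
E(t):=\lambda(t)L(t)-p(t)\cdot\dot x(t).
\end{gather*}
If $x$ is of class $C^2$, put also
$$
F(t):=\lambda(t)\bigl(L_y(t)\cdot\dot x(t-\tau)
+L_w(t)\cdot\ddot x(t-\tau)\bigr),
$$
so that \eqref{H} reads $F\equiv0$.

\begin{definition}[Extremals]
A Lipschitz function $x$ on $[a-\tau,b]$, together with a Lipschitz solution
$z$ of \eqref{eq:z}, is an \emph{extremal} if, on each of the two intervals,
$p$ agrees almost everywhere with an absolutely continuous function
satisfying
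\begin{equation}
\label{EL}
\dot p(t)=\lambda(t)L_x(t)+\lambda(t+\tau)L_y(t+\tau).
\end{equation}
\end{definition}

No boundary data are fixed in this definition. The extremals of class $C^2$
are the generalized extremals with time delay of \cite{SMT}.

\begin{theorem}[Santos, Martins and Torres \cite{SMT}]
\label{thm:SMT}
Every solution of $(P)$ is an extremal. Along a $C^2$ extremal satisfying
\eqref{H},
\begin{equation}
\label{DR}
\dot E(t)=\lambda(t)L_t(t)
\end{equation}
on both intervals. Suppose in addition that the functional is invariant
under a group $\bar t=t+\epsilon\sigma+o(\epsilon)$,
$\bar x=x+\epsilon\xi+o(\epsilon)$, and that
$L_y(t+\tau)\cdot\xi+L_w(t+\tau)\cdot(\dot\xi-\dot x\dot\sigma)=0$ on
$[a,b-\tau]$. Then $p\cdot\xi+E\sigma$ is constant on each interval.
\end{theorem}

\begin{definition}[DuBois--Reymond condition]
An extremal satisfies the \emph{DuBois--Reymond condition} if
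$E(t)-\int_a^t\lambda L_t\,ds$ is almost everywhere constant on each of the
two intervals. We say that \eqref{DR} \emph{holds on} a measurable set
$D\subset[a,b]$ if, at almost every $t\in D$, the derivative of $E$ relative
to $D$ exists and equals $\lambda(t)L_t(t)$.
\end{definition}

The relative derivative is the limit of the difference quotients taken
within $D$. The DuBois--Reymond condition implies that \eqref{DR} holds on a
set of full measure. The identity below is the Herglotz form of a known
relation; compare \cite[Lemma~8.1]{DKM}.

\begin{lemma}[Necessity of the extra hypothesis]
\label{lem:defect}
Along every $C^2$ extremal,
\begin{equation}
\label{defect}
\dot E(t)-\lambda(t)L_t(t)=F(t)-F(t+\tau).
\end{equation}
Such an extremal satisfies the DuBois--Reymond condition if and only if it
satisfies \eqref{H}.
\end{lemma}

\begin{proof}
Since $\dot\lambda=-\lambda L_z$ and $\dot z=L$, we have
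$$
\frac{d}{dt}(\lambda L)=\lambda(L_t+L_x\cdot\dot x+L_v\cdot\ddot x)+F(t).
$$
By \eqref{EL}, the derivative of $p\cdot\dot x$ is
$\lambda(L_x\cdot\dot x+L_v\cdot\ddot x)+F(t+\tau)$. Subtraction gives
\eqref{defect}. Thus the DuBois--Reymond condition says that $F=0$ on
$[b-\tau,b]$ and $F(t)=F(t+\tau)$ on $[a,b-\tau]$, that is, $F\equiv0$.
\end{proof}

\begin{remark}
By \eqref{defect}, the balance of energy is restored by adding
$\int_t^{\min\{t+\tau,b\}}F\,ds$ to $E$. Integral terms of this kind are
familiar in nonlocal mechanics \cite{HL}. Our results concern the quantities
of Theorem~\ref{thm:SMT}, which have no such term.
\end{remark}

\section{Main results}
\label{sec:main}

We work in three spaces of smooth Lagrangians, with the topology of locally
uniform convergence of all derivatives. The space $\Lall$ contains all
smooth functions on $\R^{4n+2}$. The space $\Ltr$ consists of the functions
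of $(t,x-y,v,w,z)$, which are invariant under spatial translations. The
space $\Laut$ consists of the functions independent of $t$. Let $\mathcal L$
be one of these spaces and $\mathcal P_d$ the space of its polynomials of
degree at most $d$.

\begin{definition}[Generic Lagrangians---cf. \cite{HSY}]
A subset of $\mathcal L$ is \emph{negligible} if it lies in a countable
union $\mathcal B$ of closed sets such that, for some $d$ and every
$L\in\mathcal L$, the set $\{P\in\mathcal P_d:L+P\in\mathcal B\}$ has
Lebesgue measure zero. A property is \emph{generic} if it holds outside a
negligible set.
\end{definition}

By Fubini's theorem $d$ may be increased, so finite unions of negligible
sets are negligible. A generic property holds on a residual set. It also
holds for almost every polynomial Lagrangian of sufficiently large degree,
and for almost every perturbation of a given Lagrangian by such a
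polynomial.

Following \cite{Guinn}, we cut an extremal into pieces. For $t\in[b-\tau,b]$
and $N\ge1$ with $t-(N-1)\tau\ge a$, let $t_k=t-(N-k)\tau$. Denote by $x_k$
and $v_k$, $0\le k\le N$, the values of $x$ and $\dot x$ at $t_k$. Denote by
$z_k,\lambda_k,p_k,E_k,F_k$ and $q_k$, $1\le k\le N$, the values of
$z,\lambda,p,E,F$ and $[x,z]_\tau$ at $t_k$, so that
$q_k=(t_k,x_k,v_k,x_{k-1},v_{k-1},z_k)$. With $\lambda_{N+1}=F_{N+1}=0$,
these functions of $t$ satisfy $\dot x_k=v_k$ and
\begin{gather}
\dot z_k=L(q_k),\label{c:z}\\
\dot\lambda_k=-\lambda_kL_z(q_k),\label{c:l}\\
\begin{aligned}
p_k&=\lambda_kL_v(q_k)+\lambda_{k+1}L_w(q_{k+1}),\\
\dot p_k&=\lambda_kL_x(q_k)+\lambda_{k+1}L_y(q_{k+1}).
\end{aligned}\label{c:p}
\end{gather}
We call a collection of functions indexed in this way a \emph{chain} of
length $N$.

A smooth function is \emph{flat} at a point if it vanishes there with all
its derivatives. A \emph{formal solution} of a system at time $\theta$ is a
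collection of smooth functions whose residuals (left side minus right side)
are flat at $\theta$. Only the Taylor series of these functions matter. The
computation in Lemma~\ref{lem:defect} applies to Taylor series, so a formal
solution of the chain equations satisfies, to infinite order,
\begin{equation}
\label{c:E}
\dot E_k-\lambda_kL_t(q_k)=F_k-F_{k+1}.
\end{equation}

We need two lemmas. The first produces a formal solution from a nonsmooth
one, with no rank assumption on the equations.

\begin{lemma}[Formal solutions]
\label{lem:formal}
Let $f$ and $g$ be smooth maps, and let $X$ and $U$ be measurable vector
functions on a set $T\subset\R$ of positive measure. Suppose that, almost
everywhere on $T$, the derivative of $X$ relative to $T$ exists and
\begin{equation}
\label{sys}
\dot X=f(t,X,U),\qquad g(t,X,U)=0.
\end{equation}
Then, for some $\theta\in T$, system \eqref{sys} has a formal solution at
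$\theta$ whose value at $\theta$ is $(X(\theta),U(\theta))$.
\end{lemma}

\begin{proof}
Let $Y(t)=(t,X(t),U(t))\in\R^d$. Choose an embedded submanifold
$W\subset\R^d$ of least dimension such that $Y^{-1}(W)$ has positive
measure. We may assume that $W$ is covered by one chart and that
$T=Y^{-1}(W)$. If $h\in C^\infty(W)$, then $\{h=0,\ dh\ne0\}$ is a
submanifold of smaller dimension, so its preimage is null. Applying this to
all partial derivatives of $h$, we see that for almost every $\theta\in T$,
\begin{equation}
\label{flat}
h(Y(\theta))=0\quad\Longrightarrow\quad h\text{ is flat at }Y(\theta).
\end{equation}
Let $\pi$ be the projection of $W$ to the coordinates $(t,X)$, and let
$\omega_i$ be the restrictions to $W$ of the forms $dX_i-f_i\,dt$. We
require \eqref{flat} for the components of $g|_W$, the minors of $d\pi$, and
the minors of the coefficient matrix of the $\omega_i$.

We claim that for almost every $\theta\in T$ there are $s_j\in T$ with
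\begin{equation}
\label{seq}
Y(s_j)\to Y(\theta),\qquad |s_j-\theta|>|Y(s_j)-Y(\theta)|^{d+1}.
\end{equation}
Let $T_j$ be the set of $\theta$ with $|Y(\theta)|\le j$ such that
$|s-\theta|\le|Y(s)-Y(\theta)|^{d+1}$ whenever $s\in T$ and
$|Y(s)-Y(\theta)|<1/j$. Cover the ball of radius $j$ by $O(\epsilon^{-d})$
cubes of diameter $\epsilon<1/j$. The points of $T_j$ mapped into one cube
form a set of diameter at most $\epsilon^{d+1}$. Hence every $T_j$ is null,
which proves the claim. Fix $\theta$ at which \eqref{sys}, \eqref{flat} and
\eqref{seq} hold.

Let $r$ be the rank of $d\pi$ at $Y(\theta)$. Take coordinates
$(\kappa,\kappa')$ on $W$ centered at this point, where $\kappa$ consists of
$r$ components of $\pi-\pi(Y(\theta))$. Each entry of
$\partial\pi/\partial\kappa'$ is zero or, up to sign, a minor of order
$r+1$. It is therefore flat. If $\kappa_j$ is the first coordinate of
$Y(s_j)$, then \eqref{seq} gives
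$$
(s_j,X(s_j))=\pi(\kappa_j,0)+o(s_j-\theta).
$$
The quotients $\kappa_j/(s_j-\theta)$ converge. In the limit we obtain a
tangent vector $V_0$ with $d\pi(V_0)=(1,\dot X(\theta))$. Thus $dt(V_0)=1$
and $\omega_i(V_0)=0$ for all $i$.

Number the forms so that $\omega_1,\dots,\omega_l$ is a maximal independent
subfamily at $Y(\theta)$. Extend $V_0$ locally to a smooth vector field $V$
on $W$ annihilated by these forms and normalized by $dt(V)=1$. For $i>l$ the
form $\omega_i\wedge\omega_1\wedge\dots\wedge\omega_l$ is flat at
$Y(\theta)$. Contracting it with $V$ shows that $\omega_i(V)$ is flat. The
integral curve of $V$ through $Y(\theta)$ is the required formal solution.
\end{proof}

\begin{lemma}[Counting equations]
\label{lem:count}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\Phi(j,L)\in\R^{s'}$ be a smooth function of $j\in\R^s$ and
of finitely many derivatives of $L$ at finitely many points that depend
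smoothly on $j$. Call a zero of $\Phi$ \emph{regular} if the derivative with
respect to $L$ is surjective there. If $s'>s$, the Lagrangians that have a
regular zero form a negligible set.
\item[(b)] Let a family of smooth chains, with $v_k=\dot x_k$ eliminated, be
parametrized by $\mu$ arbitrary scalar functions and finitely many
constants, including $\theta$. Assume that, for every $r$, the $r$-jet of
the chain at $\theta$ depends smoothly on the constants and on the $r$-jets
of those functions. Consider $\mu'>\mu$ scalar equations that are affine in
$L$ and polynomial in the $2$-jet of the chain and the $2$-jets of $L$ at
the $q_k$. Call a formal solution \emph{free} if, with the chain fixed, the
residuals can be changed by arbitrary smooth germs on replacing $L$ by
$L+P$, $P\in\mathcal L$. Then the Lagrangians that have a free formal
solution form a negligible set.
\end{enumerate}
\end{lemma}

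\begin{proof}
(a) By Hermite interpolation there is $d$ such that, for every $j$, the
relevant derivatives of any element of $\mathcal L$ agree with those of an
element of $\mathcal P_d$. So regularity means that the derivative $\Phi_P$
along $\mathcal P_d$ is surjective. For fixed $L$, the regular zeros of
$(j,P)\mapsto\Phi(j,L+P)$ form a manifold of dimension
$\dim\mathcal P_d+s-s'$, whose projection to $\mathcal P_d$ is null.
Moreover, for each $i\ge1$, the Lagrangians with a zero satisfying
$|j|\le i$ and $\det(\Phi_P\Phi_P^T)\ge1/i$ form a closed set.

(b) Let $\Phi$ consist of the $\mu'r$ Taylor coefficients of order less than
$r$ of the residuals. It depends on at most $\mu(r+2)+c$ parameters, where
$c$ is the number of constants. A free formal solution gives a regular zero,
and (a) applies with $r=2\mu+c+1$.
\end{proof}

To verify freeness we use the following observation. Let a smooth curve $q$
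be immersed at $\theta$. Then $P\circ q$ and $(dP)\circ q$ can be prescribed
arbitrarily near $\theta$, subject only to the chain rule
\begin{equation}
\label{rule}
\frac{d}{dt}P(q)=dP(q)\,\dot q,
\end{equation}
with $P$ supported in any given neighborhood of $q(\theta)$. Indeed, in
coordinates that make $q$ an axis, take $P$ affine in the transverse
variables and multiply by a cutoff.

\begin{theorem}[Lower bound for the failure of the DuBois--Reymond condition]
\label{thm:lower}
Fix $n$, $\tau$, $a$ and $b$.
\begin{enumerate}
\item[(i)] A generic $L\in\Lall$, and also a generic $L\in\Ltr$, has the
following property. If \eqref{DR} holds on a set $D$ along a Lipschitz
extremal, then $|D|\le n\tau$, that is,
$|[a,b]\setminus D|\ge b-a-n\tau$.
\item[(ii)] Fix $\xi\in\R^n\setminus\{0\}$. For a generic $L\in\Ltr$, the
set $D=\{t:\dot p(t)\cdot\xi=0\}$ has measure at most $n\tau$ along every
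Lipschitz extremal.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose that $|D|>n\tau$. Since
$$
|D|=\int_{b-\tau}^b\#\{j\ge0:t-j\tau\in D\}\,dt,
$$
the integrand is at least $n+1$ on a set $T$ of positive measure. For
$t\in T$ take the chain of maximal length $N$. After shrinking $T$, we may
assume that $N$ is fixed, that $t_k\in D$ for all $k$ in a fixed set
$S\subset\{1,\dots,N\}$ of $n+1$ indices, and that the set $R=\{k:v_k=0\}$
is fixed. There are finitely many triples $(N,S,R)$, so it is enough to
treat one.

Apply Lemma~\ref{lem:formal} with $U=(v_k)$ and with $X$ consisting of all
$x_k,z_k,\lambda_k,p_k$ and of the $E_k$, $k\in S$. The system consists of
the chain equations, the relations $v_k=0$ for $k\in R$, and
$$
E_k=\lambda_kL(q_k)-p_k\cdot v_k,\qquad \dot E_k=\lambda_kL_t(q_k),
\qquad k\in S.
$$
We obtain a formal solution with $\lambda_k(\theta)>0$ and with
$v_k(\theta)\ne0$ for $k\notin R$. We may take $x_k$ constant for $k\in R$.
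By \eqref{c:E}, the formal solution satisfies
\begin{equation}
\label{FF}
F_k=F_{k+1},\qquad k\in S.
\end{equation}

Eliminate $v_k$ and $p_k$. There remain $\mu=n(N+1-|R|)+2N$ arbitrary
functions. We impose the $N(n+2)$ equations \eqref{c:z}--\eqref{c:p}, and
\eqref{FF} for $k\in S'$, where
$$
S'=S\ \text{ if }R=\emptyset,\qquad S'=\{\min S\}\ \text{ if }|R|=1,\qquad
S'=\emptyset\ \text{ if }|R|\ge2.
$$
In each case $\mu'-\mu=n(|R|-1)+|S'|\ge1$.

It remains to check freeness. We use perturbations $P(t,x-y,v,z)$, which
belong to both spaces. The times $t_k$ are distinct, and $P_t$ can always be
chosen so that \eqref{rule} holds. Hence $P$, $P_z$, $P_v$ and $P_y=-P_x$
can be prescribed independently along all the $q_k$. The first two control
the residuals of \eqref{c:z} and \eqref{c:l}.

The quantity $F_k$ changes by $\lambda_kP_y(q_k)\cdot v_{k-1}$, which is
arbitrary when $k-1\notin R$. If $R=\emptyset$, this controls all the
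differences $F_k-F_{k+1}$. If $|R|=1$ and $k=\min S$, then $k<N$ and one of
$v_{k-1}(\theta)$, $v_k(\theta)$ is nonzero, so $F_k-F_{k+1}$ is again
controlled. Once the $P_y(q_k)$ are fixed, the residual of \eqref{c:p}
changes by $\frac{d}{dt}(\lambda_kP_v(q_k))$ plus known terms, and we find
$P_v(q_k)$ by integration. Lemma~\ref{lem:count}(b) now gives (i).

(ii) In $\Ltr$ we have $L_x=-L_y$. Repeat the argument without the variables
$E_k$, without imposing any relation $v_k=0$, and with \eqref{FF} replaced
by
$$
\lambda_kL_y(q_k)\cdot\xi=\lambda_{k+1}L_y(q_{k+1})\cdot\xi,\qquad k\in S.
$$
Then $\mu'-\mu=1$, and freeness follows as in the case $R=\emptyset$.
\end{proof}

The DuBois--Reymond condition is a conservation law when $L$ is autonomous.
The preceding proof does not cover this case: different $q_k$ may coincide,
a $q_k$ may be constant, and $P_t$ is not available in \eqref{rule}.

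\begin{theorem}[Autonomous Lagrangians]
\label{thm:aut}
A generic $L\in\Laut$ has the following properties, for all $a,b,\tau$ with
$b-a>n\tau$.
\begin{enumerate}
\item[(i)] A Lipschitz extremal that satisfies the DuBois--Reymond condition
is constant on $I=[\max\{a+n\tau,b-\tau\},b]$.
\item[(ii)] No $C^2$ extremal satisfies the DuBois--Reymond condition.
\item[(iii)] If $b-a\ge(n+1)\tau$, no Lipschitz extremal satisfies it.
\end{enumerate}
\end{theorem}

\begin{proof}
Take an extremal satisfying the condition, and form its chain of length
$N=n+1$ on $I$. Each $E_k$ is almost everywhere constant. We drop the time
coordinate from $q_k$, so the chain equations do not involve $a$, $b$ or
$\tau$. Call the $x_k$ \emph{vertices}, and call $q_k$ the \emph{edge} with
tail $x_{k-1}$ and head $x_k$. In each step below there are finitely many
possible patterns of coincidences, and we treat one at a time.

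\emph{Step 1: generically, all vertices and edges are constant on $I$.}
Otherwise some $v_k$ or $L(q_k)$ is nonzero on a set $T$ of positive
measure. Shrink $T$ so that each of the relations
$$
x_j=x_k,\qquad z_j=z_k,\qquad v_k=0,\qquad L(q_k)=0
$$
holds everywhere or nowhere on $T$. Apply Lemma~\ref{lem:formal} to the
chain equations, the relations that hold, and the equations
$\lambda_kL(q_k)-p_k\cdot v_k=E_k$ with constant $E_k$. In the formal
solution, two vertices either have the same Taylor series or differ at
$\theta$, and the same is true of two edges. Each vertex or edge either has
a constant Taylor series or is immersed at $\theta$. We say that it
\emph{rests} or \emph{moves}, respectively.

Let $\nu$ and $m\ge1$ be the numbers of distinct moving vertices and edges.
Let $K$ contain, for each moving edge, the largest index at which it occurs.
Let $s$ be the number of $k\in K$ for which the tail $x_{k-1}$ moves. As
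arbitrary functions we take the moving vertices, and $p_k$ and
$\log\lambda_k$ for $k\in K$. Thus $\mu=n\nu+(n+1)m$.

Together with finitely many constants, these functions determine all $x_k$,
$z_k$ and $\lambda_k$, up to flat terms that we discard. Resting vertices
are constant. For $k\in K$, we obtain $z_k$ by integrating
$\lambda_k\dot z_k=E_k+p_k\cdot\dot x_k$. If $q_j=q_k$, then $z_j=z_k$ and
$\lambda_j/\lambda_k$ is constant. If $q_j$ rests, then $z_j$ is constant
and $\log\lambda_j$ is affine.

For $k\in K$ we impose \eqref{c:l} and both equations \eqref{c:p}, and we
impose \eqref{c:z} if $x_{k-1}$ moves. Then
\begin{equation}
\label{excess}
\mu'-\mu=n(m-\nu)+s.
\end{equation}

To see that the formal solution is free, let $P$ vanish near the resting
edges and let $P_w=0$ along all edges. Construct $P$ near $q_k(\theta)$,
$k\in K$, in decreasing order of $k$. When $k<N$ is reached, $P$ is already
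defined along $q_{k+1}$, because this edge rests or has its last occurrence
after $k$. The desired changes in \eqref{c:l} and \eqref{c:p} therefore
determine $P_z$, $P_v$ and $P_x$ along $q_k$. If $x_{k-1}$ moves, prescribe
also $P\circ q_k$, which controls \eqref{c:z}, and satisfy \eqref{rule} by
taking for $P_y$ a suitable multiple of $v_{k-1}$. If $x_{k-1}$ rests,
choose $P_y$ arbitrarily and define $P\circ q_k$ by integrating
\eqref{rule}.

We now examine \eqref{excess}. If all $N+1$ vertices move and are distinct,
then $m=s=N$ and $\mu'-\mu=N-n=1$. In every other case $m\ge\nu$. This is
clear if $x_0$ rests, since each moving vertex is then the head of a moving
edge. If $x_0$ moves, let $k$ be the first index at which $x_k$ rests or
repeats an earlier vertex. The edges $q_1,\dots,q_k$ have distinct moving
tails, and each moving vertex other than $x_0,\dots,x_{k-1}$ is the head of
a further moving edge. So again $m\ge\nu$.

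Hence $\mu'>\mu$ unless $s=0$ and $m=\nu$. In that case $x_0,\dots,x_{N-1}$
rest, so $m=\nu=1$ and $q_N$ is the only moving edge. We then add the $n$
equations \eqref{c:p} for $k=N-1$, with $p_{N-1}$ eliminated. Their residual
changes by $-\lambda_NP_y(q_N)$, which was left arbitrary above.
Lemma~\ref{lem:count}(b) thus applies in all cases. This proves Step~1 and
(i).

\emph{Step 2: constant chains.} Suppose now that $x$ is of class $C^2$. Put
$$
A=L_x+L_zL_v,\qquad B=L_y+L_zL_w.
$$
For constant edges the chain equations give
\begin{equation}
\label{rest}
L(q_k)=0,\qquad\lambda_kA(q_k)+\lambda_{k+1}B(q_{k+1})=0\quad\text{on }I.
\end{equation}
Both forms of \eqref{EL} hold at $t=b-\tau$, and $\lambda L_v$ is of class
$C^1$. Subtracting them yields $B(q_N)=0$.

Let $\nu$ and $m$ now be the numbers of all distinct vertices and edges, and
let $K$ be the set of last occurrences of the edges. Let $m_0\ge1$ be the
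number of distinct edges at which $B=0$. Let $K'$ be the set of $k\in K$
with $k<N$ and $B(q_{k+1})\ne0$. For $k\in K'$, the ratio
$\rho_k=\lambda_{k+1}/\lambda_k$ is constant by \eqref{rest}. Therefore
\begin{equation}
\label{restsys}
\begin{gathered}
L(q_k)=0\quad(k\in K),\qquad A(q_k)=0\quad(k\in K\setminus K'),\\
A(q_k)=-\rho_kB(q_{k+1}),\quad L_z(q_k)=L_z(q_{k+1})\quad(k\in K'),\\
B=0\quad\text{at $m_0$ of the edges.}
\end{gathered}
\end{equation}
These are $(n+1)m+|K'|+nm_0$ equations in $n\nu+m+|K'|$ unknowns, namely the
vertices, the $z$-coordinates of the edges, and the $\rho_k$. The quantities
$L,A,B,L_z,L_v,L_w,D^2L$ are coordinates on the space of $2$-jets at a
point, and jets at distinct points vary independently. In these coordinates
\eqref{restsys} is triangular, by the choice of last occurrences, so our
zero is regular.

By Lemma~\ref{lem:count}(a), generically $m+m_0\le\nu$. But $\nu\le m+1$,
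and the argument of Step~1 gives $\nu\le m$ if a vertex is repeated. It
follows that $x_0,\dots,x_N$ are distinct and $m_0=1$. In particular,
\begin{equation}
\label{locked}
K'=\{1,\dots,n-1\},\qquad L_z(q_1)=\dots=L_z(q_n),\qquad A(q_n)=0,
\end{equation}
and \eqref{restsys} has as many equations as unknowns.

\emph{Step 3: a nondegeneracy condition.} Consider a chain of length $n$, so
that now $\lambda_{n+1}=0$. Equations \eqref{c:p}, with $p_k$ eliminated,
and the equations $F_k/\lambda_k=0$ are affine in the accelerations
$\alpha_k=\ddot x_k$, $0\le k\le n$. Their linear part is the square system
\begin{equation}
\label{acc}
\begin{gathered}
\lambda_k\bigl(L_{vv}(q_k)\alpha_k+L_{vw}(q_k)\alpha_{k-1}\bigr)
+\lambda_{k+1}\bigl(L_{wv}(q_{k+1})\alpha_{k+1}
+L_{ww}(q_{k+1})\alpha_k\bigr)=0,\\
L_w(q_k)\cdot\alpha_{k-1}=0,\qquad 1\le k\le n.
\end{gathered}
\end{equation}
Let $\Delta$ be its determinant at the first $n$ edges of Step~2, with
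$\lambda_1=1$ and $\lambda_{k+1}=\rho_k\lambda_k$ for $k<n$. It is a
polynomial in the $\rho_k$ and in the jet coordinates
$\chi=(L_w(q_k),D^2L(q_k))_{k\le n}$.

For fixed positive $\rho_k$ this polynomial is not zero. Indeed, let $M$ be
the cyclic shift $(Mx)^i=x^{i+1}$, with components numbered modulo $n$, and
let $e_1$ be the first basis vector. Give $L_w$ the value $e_1$, and give
$D^2L$ the value it has for $\frac12|v-Mw|^2$. The first line of
\eqref{acc}, read from $k=n$ downwards, yields $\alpha_k=M\alpha_{k-1}$. The
second line then says that every component of $\alpha_0$ vanishes.

Suppose that $\Delta=0$ for our chain. Then some partial derivative of
$\Delta$ with respect to $\chi$, possibly of order zero, vanishes there and
has a nonzero $\chi$-gradient. There are finitely many candidates for this
derivative. Adding its vanishing to \eqref{restsys}, which does not involve
$\chi$, gives a regular zero of a system with more equations than unknowns.
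So generically $\Delta\ne0$.

\emph{Step 4: conclusion.} Form the chain of length $n$ of our extremal,
$\hat x_k(t)=x(t-(n-k)\tau)$, on the whole of $[b-\tau,b]$. By
Lemma~\ref{lem:defect} it satisfies the equations considered in Step~3. At
$t=b-\tau$ its edges are $q_1,\dots,q_n$ and the ratios of its multipliers
are the $\rho_k$. Where the determinant of \eqref{acc} is nonzero, those
equations together with \eqref{c:z} and \eqref{c:l} form a smooth explicit
system of ordinary differential equations.

By \eqref{restsys} and \eqref{locked}, this system has a solution with the
same initial data in which the edges and the ratios stay constant. The
determinant stays nonzero along it. By uniqueness, $\hat x_n$ is constant.
Hence $x_{n+1}=x(b)=x(b-\tau)=x_n$, contradicting Step~2. This proves (ii).

Finally, let $b-a\ge(n+1)\tau$. Then $I=[b-\tau,b]$, so Step~1 and
continuity make $x$ constant on $[b-(n+2)\tau,b]$. Its restriction is a
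$C^2$ extremal for the horizon $[b-(n+1)\tau,b]$ and satisfies the
DuBois--Reymond condition. Thus (iii) follows from (ii).
\end{proof}

We turn to sharpness. Let $\mathcal X=C^2([a-\tau,b],\R^n)$, and keep the
notation $M$, $e_1$. For $x\in\mathcal X$, let $f_1\in C([a,b-\tau],\R^n)$
and $f_2\in C([b-\tau,b],\R^n)$ be the residuals of \eqref{EL}.

Each of the next two proofs uses a map $\Psi_L$ from a neighborhood of
$0\in\mathcal X$ to a Banach space, and a Lagrangian $L_*$ with
$\Psi_{L_*}(0)=0$. The map is of class $C^1$. It depends continuously,
together with its derivative, on the restriction of $L$ to a compact set in
the $C^4$ norm. Suppose that $D\Psi_{L_*}(0)$ has a bounded right inverse.
Then, by the implicit function theorem, for every $L$ near $L_*$ the zeros
of $\Psi_L$ near $0$ form a $C^1$ graph over a ball in the kernel, and the
graph depends continuously on $L$.

\begin{theorem}[Sharpness of the bound]
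\label{thm:sharp}
Let $b-a\ge n\tau$. The autonomous Lagrangian
\begin{equation}
\label{Lstar}
L_*=\tfrac12|v-M(w+y)|^2+w^1+y^1-z
\end{equation}
has a neighborhood in $\Lall$ in which every $L$ has a nonempty
$(n-1)$-dimensional manifold of $C^2$ extremals with $z(a)=0$ that satisfy
\eqref{DR} on $[b-n\tau,b]$. For $n\ge2$ this manifold contains nonconstant
extremals.
\end{theorem}

\begin{proof}
Put $c=b-n\tau$ and $\Psi_L(x)=(f_1,f_2,F|_{[c,b]})$. By \eqref{defect}, the
zeros of $\Psi_L$ satisfy \eqref{DR} on $[c,b]$. Write $h=\dot x+x$ and
$u(t)=\dot x(t)-Mh(t-\tau)$. For $L_*$ we have $\lambda=e^{t-a}$ and
\begin{equation}
\label{star}
\begin{gathered}
f_1/\lambda=\dot u+u-e^\tau M^T\dot u(t+\tau),\qquad
f_2/\lambda=\dot u+u,\\
F/\lambda=(e_1-M^Tu)\cdot\dot h(t-\tau).
\end{gathered}
\end{equation}

The map $u\mapsto(f_1,f_2)$ is bijective on $C^1([a,b],\R^n)$. Indeed,
comparison of the two equations at $b-\tau$ determines $\dot u(b)$, and the
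second equation then determines $u(b)$. We solve backwards from this value,
one delay interval at a time. The choice of $\dot u(b)$ makes $\dot u$
continuous at $b-\tau$, and hence everywhere.

So the surjectivity of $D\Psi_{L_*}(0)$ amounts to solving
\begin{equation}
\label{lin}
\begin{aligned}
\dot x^i(t)&=h^{i+1}(t-\tau)+u^i(t), &&t\in[a,b],\quad 1\le i\le n,\\
\dot h^1(t-\tau)&=g(t), &&t\in[c,b],
\end{aligned}
\end{equation}
in $\mathcal X$, for given $u\in C^1$ and continuous $g$. The last equation
determines $x^1$ on $[c-\tau,b-\tau]$ up to two constants. For
$i=1,\dots,n-1$, the $i$th equation on $[c,b-i\tau]$ then determines a $C^2$
function $x^{i+1}$ on $[c-\tau,b-(i+1)\tau]$ up to one more constant. We
arrive at $x^n$ on $[c-\tau,c]$, having used $n+1$ constants.

The $n$th equation prescribes $\dot x^n$ on $[c,b]$, and we need $\dot x^n$
and $\ddot x^n$ to match at $c$. These two conditions on the constants are
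independent. Adding a multiple of $e^{-t}$ to $x^n$ on $[c-\tau,c]$ leaves
$h^n$ unchanged and adjusts the jump of $\ddot x^n$. Adding a constant to
$x^1$ then adjusts the jump of $\dot x^n$ alone. Neither change disturbs the
equations already solved.

Next, for $i=n-1,\dots,1$, extend $x^i$ up to $b$ by integrating the $i$th
equation. If $a<c$, extend $x$ to the left by solving
$h(t-\tau)=M^T(\dot x(t)-u(t))$ in steps. Each extension is unique. It is of
class $C^2$ because it continues a solution of a first-order equation with a
$C^1$ right side.

Thus $D\Psi_{L_*}(0)$ is surjective and its kernel has dimension $n-1$, so
it has a bounded right inverse. By \eqref{star}, the kernel consists of
exact zeros of $\Psi_{L_*}$. It contains no nonzero constant, since a
constant $x$ has $u=-Mx$. Both assertions follow.
\end{proof}

\begin{remark}
If the last component of $\Psi_L$ is omitted, the derivative still has a
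bounded right inverse and its kernel is infinite-dimensional. So every $L$
near \eqref{Lstar} has an infinite-dimensional manifold of $C^2$ extremals.
For $b-a>n\tau$ and generic such $L$, none of them satisfies \eqref{H}.
\end{remark}

An extremal need not solve $(P)$. Below the critical horizon we can obtain
minimizers.

\begin{theorem}[Minimizers below the critical horizon]
\label{thm:min}
Let $\tau<b-a<n\tau$. There is an open subset of $\Lall$, containing an
autonomous Lagrangian, in which every $L$ has an infinite-dimensional
manifold of $C^2$ extremals satisfying \eqref{H}. Each of them is a strict
local minimizer, in the $C^1$ topology, of $(P)$ with its own data
$\delta,\beta,\gamma$.
\end{theorem}

\begin{proof}
For a small $\epsilon>0$, to be fixed below, take
$$
L_*=e^{y^1}L_0+zw^1,\qquad
L_0=1+\tfrac12|v-Mw|^2+\tfrac\epsilon2|y|^2.
$$
To $x\in\mathcal X$ we attach the initial value
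$\gamma=(a-b)e^{x^1(a-\tau)}$. Write $y(t)=x(t-\tau)$, $w=\dot y$ and
$u=\dot x-Mw$. Let $Qf(t)=(f(t)-f(b))/(t-b)$; this operator is bounded from
$C^1[a,b]$ to $C[a,b]$. Put
$$
\Psi_L(x)=\bigl(f_1,\ f_2,\ L_w(b),\ (L_y\cdot w)(b),\
Q(L_y\cdot w)+Q(L_w)\cdot\dot w\bigr).
$$
Its zeros are extremals with $F\equiv0$ and $L_w(b)=0$.

For $L_*$ the function $ze^{-y^1}$ has derivative $L_0$, and $\lambda$ is a
constant multiple of $e^{-y^1}$. In particular,
\begin{equation}
\label{zb}
z(b)=\tfrac12e^{y^1(b)}\int_a^b\bigl(|u|^2+\epsilon|y|^2\bigr)dt.
\end{equation}
At $x=0$ we have $z=t-b$, $L_y=e_1$ and $L_w=(t-b)e_1$. Hence
$\Psi_{L_*}(0)=0$, and $D\Psi_{L_*}(0)$ sends $x$ to
$$
\bigl(\dot u-M^T\dot u(\cdot+\tau)-\epsilon x,\ \dot u,\ -M^Tu(b),\
w^1(b),\ Qw^1+\dot w^1\bigr).
$$
The map $w^1\mapsto(w^1(b),Qw^1+\dot w^1)$ is an isomorphism from $C^1[a,b]$
onto $\R\times C[a,b]$. Indeed, $Qw^1+\dot w^1=g$ is equivalent to
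$$
w^1(t)=w^1(b)+\frac1{t-b}\int_b^t(s-b)g(s)\,ds,
$$
and this function is of class $C^1$ up to $b$. It is therefore enough to
study
$$
\Lambda_\epsilon x=\bigl(\dot u-M^T\dot u(\cdot+\tau)-\epsilon x,\
\dot u,\ u(b),\ w^1\bigr),
$$
with the last component in $C^1[a,b]$.

On the target space define $\ell=f_1(b-\tau)-f_2(b-\tau)+M^Tf_2(b)$, where
$f_1,f_2$ are the first two components. Then
$\ell(\Lambda_\epsilon x)=-\epsilon x(b-\tau)$. So $\Lambda_\epsilon$ maps
$\mathcal X_0=\{x:x(b-\tau)=0\}$ into $\ker\ell$. We claim that for
$\epsilon=0$ this restriction has a bounded right inverse and an
infinite-dimensional kernel.

Data in $\ker\ell$ determine $u\in C^1$ by backward steps. Extend $u$ to
$\R$ by a bounded linear extension operator. We look for $v=\dot x$ in the
form
$$
v^n=\psi,\qquad v^i(t)=v^{i+1}(t-\tau)+u^i(t),\quad i=n-1,\dots,1,
$$
with $\psi\in C^1[a-n\tau,b]$. The prescribed $w^1$ determines $\psi$ on
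$[a-n\tau,b-n\tau]$. The remaining equation $v^n=w^1+u^n$ determines $\psi$
on $[a,b]$. These intervals are disjoint because $b-a<n\tau$. Cubic Hermite
interpolation across the gap gives a bounded right inverse. Functions $\psi$
supported in $(\max\{b-n\tau,a-\tau\},a)$ give infinitely many independent
elements of the kernel. This proves the claim.

Both properties persist for small $\epsilon>0$, which we now fix. The map
$\ell\circ\Lambda_\epsilon$ is bijective on the constants. Hence
$\Lambda_\epsilon$ has a bounded right inverse on the whole target, and the
implicit function theorem gives the manifold.

It remains to prove minimality. Let $\eta\in\mathcal X$ vanish on
$[a-\tau,a]$ and at $b$, and let $\zeta$ be the corresponding first
variation of $z$. Then
$$
\lambda(t)\zeta(t)=\int_a^t\lambda\bigl(L_x\cdot\eta+L_v\cdot\dot\eta
+L_y\cdot\eta(s-\tau)+L_w\cdot\dot\eta(s-\tau)\bigr)ds.
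$$
At a zero of $\Psi_L$, integration by parts gives
$\zeta(b)=L_w(b)\cdot\eta(b-\tau)=0$. At any trajectory the second variation
of $z(b)$ is
$$
\frac1{\lambda(b)}\int_a^b\lambda\,D^2L[\Theta,\Theta]\,dt,\qquad
\Theta=\bigl(0,\eta,\dot\eta,\eta(t-\tau),\dot\eta(t-\tau),\zeta\bigr).
$$
As a bounded quadratic form in $\dot\eta\in L^2$, it depends continuously on
$L$, on $\gamma$ and on $x\in C^1$. For $L_*$ and $x=0$ it is at least
$\int_a^b|\dot\eta-M\dot\eta(\cdot-\tau)|^2dt$, by \eqref{zb}. This form is
coercive, because $\dot\eta\mapsto M\dot\eta(\cdot-\tau)$ is nilpotent on
$L^2([a,b],\R^n)$. The second variation is therefore uniformly coercive for
all nearby $(L,\gamma,x)$. After shrinking the neighborhoods, Taylor's
formula gives strict local minimality.
\end{proof}

Together with Lemma~\ref{lem:defect}, the four theorems give the following
description of the scope of Theorem~\ref{thm:SMT}.

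\begin{corollary}
\label{cor:threshold}
In each of $\Lall$ and $\Laut$, the set of Lagrangians that have a $C^2$
extremal satisfying \eqref{H} has nonempty interior if $b-a\le n\tau$, and
is negligible if $b-a>n\tau$. For $n=1$ it is negligible whenever
$0<\tau<b-a$.
\end{corollary}

\begin{corollary}
Let $b-a>n\tau$. For a generic $L\in\Laut$, there is no $C^2$ extremal along
which the Noether quantity $E$ of time translations is constant on both
$[a,b-\tau]$ and $[b-\tau,b]$. For fixed $\xi\ne0$ and a generic
$L\in\Ltr$, the same holds for the Noether quantity $p\cdot\xi$ of spatial
translations.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:lower} also holds in the spaces of Lagrangians independent
of $z$, the setting of \cite{FT,FOT}. There $\lambda\equiv1$, and the $2N$
functions $z_k,\lambda_k$ leave the count together with the $2N$ equations
\eqref{c:z}--\eqref{c:l}. We do not claim that the bounds for $\Ltr$ are
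sharp. For autonomous Lagrangians and $n\tau<b-a<(n+1)\tau$,
Theorem~\ref{thm:aut} does not exclude nonsmooth extremals that are constant
on $I$.
\end{remark}

\section{Illustrative examples}
\label{sec:ex}

The first example shows that \eqref{H} cannot be dropped even for a unique
smooth global minimizer. Take $n=1$, $\tau=1$, $[a,b]=[0,2]$ and
$$
L=\tfrac12v^2+\tfrac12(x-y)^2-z.
$$
Then $\lambda=e^t$. With $r(t)=x(t)-x(t-1)$, equation \eqref{EL} reads
$$
\ddot x+\dot x=r(t)-e\,r(t+1)\ \text{ on }[0,1],\qquad
\ddot x+\dot x=r(t)\ \text{ on }[1,2].
$$
Let $x=\varphi$ on $[1,2]$, where $\varphi\ne0$ is smooth with compact
support in $(1,2)$. The second equation defines $x$ on $[0,1]$, and the
first then defines it on $[-1,0]$. We get a smooth extremal that vanishes
near the integers. The functional
$$
e^2z(2)=\gamma+\tfrac12\int_0^2e^t(\dot x^2+r^2)\,dt
$$
is strictly convex for a fixed initial function. So $x$ is the unique
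minimizer for its own boundary data. Since $\dot x(2)=0$, it remains the
unique minimizer when $x(2)$ is left free.

Here $E=e^t(\frac12r^2-\frac12\dot x^2-z)$, whence
$e^{-t}\dot E=\frac12\frac{d}{dt}(r^2-\dot x^2)-\dot x^2$ and
$$
\int_1^2e^{-t}\dot E\,dt=-\int_1^2\dot\varphi^2\,dt<0.
$$
Thus $E$ is not conserved, contrary to Corollaries~3.9 and~3.13 of
\cite{SMT2}. Guinn's reduction, on which those statements rest, controls
only a sum over the delay intervals. The right sides of \eqref{c:E}
telescope in such a sum, but they need not vanish separately.

The second example exhibits the threshold for a single explicit Lagrangian.
Let $n\ge2$ and take \eqref{Lstar}. By the proof of Theorem~\ref{thm:sharp},
its $C^2$ extremals are the $C^2$ solutions of
\begin{equation}
\label{neutral}
\dot x^i(t)=\dot x^{i+1}(t-\tau)+x^{i+1}(t-\tau),\quad t\in[a,b].
\end{equation}
By \eqref{star}, hypothesis \eqref{H} says that $x^1=c_1+c_2e^{-t}$ on
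$[a-\tau,b-\tau]$. For $b-a=n\tau$ such extremals form a space of dimension
$n-1$. For $n=2$, $\tau=1$ and $[a,b]=[0,2]$, it is spanned by
$$
x^1(t)=\begin{cases}1+e^{1-t},&t\in[-1,1],\\
\frac32+\frac12(t-2)^2,&t\in[1,2],\end{cases}
\qquad
x^2(t)=\begin{cases}-(2+t)e^{-t},&t\in[-1,0],\\
t-2,&t\in[0,2].\end{cases}
$$
With $z(0)=0$ we get $z=1-e^{-t}$. Then $E=1+e^2$ on $[0,1]$ and $E=1$ on
$[1,2]$.

As soon as $b-a>n\tau$, only $x\equiv0$ is left. To see this, write
$\partial=d/dt$ and iterate \eqref{neutral} in the sense of distributions.
On the nonempty interval $(a+(n-1)\tau,b-\tau)$ we have
$\partial^nx^1(t)=(\partial+1)^nx^1(t-n\tau)$, that is,
$(-1)^nc_2e^{-t}=c_1$. Hence $c_1=c_2=0$. For $2\le i\le n$ it follows that
$$
(\partial+1)^{i-1}x^i=0\ \text{ on }(a-\tau,b-i\tau),\qquad
\partial^{\,n-i+1}x^i=0\ \text{ on }(a+(n-i)\tau,b).
$$
These intervals overlap, and a nonzero polynomial cannot equal $e^{-t}$
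times a polynomial on an interval. So $x^i\equiv0$ for $i\ge2$, and then
$x^1\equiv0$ by \eqref{neutral}.

\begin{thebibliography}{99}

\bibitem{CJT}
Y. Chitour, F. Jean and E. Tr\'elat,
Singular trajectories of control-affine systems,
\emph{SIAM J. Control Optim.} \textbf{47} (2008), 1078--1095.

\bibitem{DKM}
V. Dorodnitsyn, R. Kozlov and S. Meleshko,
Symmetries and first integrals for variational ODEs with delay,
arXiv:2303.09102.

\bibitem{DKM2}
V. Dorodnitsyn, R. Kozlov and S. Meleshko,
Symmetry approach to integration of ordinary differential equations with
retarded argument, \emph{Open Commun. Nonlinear Math. Phys.}, Special Issue:
Bluman (2025), 16--46. arXiv:2510.25391.

\bibitem{Elsgolc}
L. E. El'sgol'c,
\emph{Qualitative Methods in Mathematical Analysis},
Amer. Math. Soc., Providence, 1964.

\bibitem{FLBP}
G. S. F. Frederico, M. J. Lazo, M. N. F. Barreto and J. Paiva,
Constants of motion for isoperimetric variational problems with time delay,
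arXiv:1603.02335.

\bibitem{FOT}
G. S. F. Frederico, T. Odzijewicz and D. F. M. Torres,
Noether's theorem for nonsmooth extremals of variational problems with time
delay, arXiv:1212.4932.

\bibitem{FT}
G. S. F. Frederico and D. F. M. Torres,
Noether's symmetry theorem for variational and optimal control problems with
time delay, \emph{Numer. Algebra Control Optim.} \textbf{2} (2012),
619--630.

\bibitem{GK}
J.-P. Gauthier and I. Kupka,
Observability for systems with more outputs than inputs and asymptotic
observers, \emph{Math. Z.} \textbf{223} (1996), 47--78.

\bibitem{GG}
B. Georgieva and R. Guenther,
First Noether-type theorem for the generalized variational principle of
Herglotz, \emph{Topol. Methods Nonlinear Anal.} \textbf{20} (2002),
261--273.

\bibitem{Guinn}
T. Guinn,
Reduction of delayed optimal control problems to nondelayed problems,
\emph{J. Optim. Theory Appl.} \textbf{18} (1976), 371--377.

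\bibitem{HL}
C. Heredia and J. Llosa,
Non-local Lagrangian mechanics: Noether theorem and Hamiltonian formalism,
arXiv:2105.10442.

\bibitem{Herglotz}
G. Herglotz,
\emph{Ber\"uhrungstransformationen},
Lectures at the University of G\"ottingen, 1930.

\bibitem{HSY}
B. R. Hunt, T. Sauer and J. A. Yorke,
Prevalence: a translation-invariant ``almost every'' on infinite-dimensional
spaces, \emph{Bull. Amer. Math. Soc.} \textbf{27} (1992), 217--238.

\bibitem{SMT}
S. P. S. Santos, N. Martins and D. F. M. Torres,
Variational problems of Herglotz type with time delay: DuBois--Reymond
condition and Noether's first theorem,
\emph{Discrete Contin. Dyn. Syst.} \textbf{35} (2015), 4593--4610.
arXiv:1501.04873.

\bibitem{SMT2}
S. P. S. Santos, N. Martins and D. F. M. Torres,
Higher-order variational problems of Herglotz type with time delay,
\emph{Pure Appl. Funct. Anal.} \textbf{1} (2016), 291--307.
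Numbering as in arXiv:1603.04034.

\bibitem{SS}
T. Schmah and C. Stoica,
Saari's conjecture is true for generic vector fields,
arXiv:math/0510012.

\end{thebibliography}

\end{document}
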